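# Small confidence sets from an arbitrary forecast density under unimodal spherically symmetric errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider one observation $X$ from a unimodal spherically symmetric density on $\mathbb R^k$ with centre $\theta$. Stein-type confidence sets for $\theta$ are small when $X$ falls near a chosen origin. We replace the origin by an arbitrary positive density $q$, regarded as a forecast of $X$. An explicit ball of volume $\{\frac12+o(1)\}^k/q(X)$ has at least the nominal coverage in every dimension, with no knowledge of the error density or its scale. Suppose next that $k\ge3$ and that the error density is known, bounded, and positive and Lipschitz near the usual critical radius. Then a second ball dominates the usual confidence set, and for the standard error families it reproduces, to first order in large dimensions, the Stein reduction in radius wherever $q$ is large. Finally, when the rescaled length of the error has a limit distribution on $(0,\infty)$ as $k\to\infty$, we determine which monotone volume guarantees can be given for all forms of prior information. A single origin is the least favourable case. Balls attain the best guarantee for normal errors, but for multivariate $t$-errors and levels above one half some guarantees require other shapes.

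*Keywords*: Confidence sets; Coverage probability; Entropy power; Knothe–Rosenblatt map; Multivariate $t$-distribution; Spherically symmetric distribution; Stein estimator; Volume

## 1. Introduction

We observe $X=\theta+Z$ in $\mathbb R^k$, where $Z$ has density $f(\|z\|^2)$. Throughout, the errors are *unimodal*, meaning that $f$ is non-increasing. For $\alpha\in(0,1)$, the standard confidence set is

$$C^0(X)=B(X,c),\qquad \mathbb P(\|Z\|\le c)=1-\alpha,$$

where $B(x,r)$ is the closed ball with centre $x$ and radius $r$.

Samworth (2005) proposed smaller balls centred at a positive part Stein estimator, and studied them for normal, multivariate $t$- and double-exponential errors. He pointed out that the gain is substantial only near the origin of the estimator. His example shows that one badly predicted co-ordinate can remove much of it. Prior information, however, seldom consists of one point. We may have a long list of candidates, or expect sparsity, or have a model fitted to earlier data. This paper asks how much volume such information can save, if the confidence statement must stay valid when the information is wrong.

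Let $\omega_k$ be the volume of $B(0,1)$, and call $\operatorname{rad}(S)=\{\operatorname{Vol}(S)/\omega_k\}^{1/k}$ the effective radius of a set $S$. We express the prior information as a probability density $q:\mathbb R^k\to(0,\infty)$, chosen before $X$ is seen, and put

$$\rho(x)=\{\omega_k\,q(x)\}^{-1/k}.\tag{1.1}$$

By Markov's inequality,

$$\operatorname{rad}\{x:\rho(x)\le r\}\le r\qquad\text{for all } r>0.\tag{1.2}$$

The function $\|x\|$ satisfies condition (1.2) with equality. Our main finding is that $\rho(X)$ can take the place of $\|X\|$ in the radius of a Stein-type confidence ball. No smoothness or symmetry is required of $q$. There are three theorems.

(a) For every $k$, an explicit ball of radius $\frac12(1+\gamma)^{3/2}\rho(X)$ has coverage at least $1-\alpha$, simultaneously for all $\theta$ and all unimodal $f$. Here $\gamma\sim\{\log(k)/k\}^{1/2}$ as $k\to\infty$ (theorem 1).

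(b) If $k\ge3$ and $f$ is known and satisfies the regularity condition (3.1), there is a ball that is never larger than $C^0(X)$ and has greater coverage for every $\theta$ (theorem 2). For standard normal errors its squared radius is at most

$$c^2\{1-c^2/\rho(X)^2\}_++O[\{k\log(k)\}^{1/2}],$$

uniformly in $q$ and $X$.

(c) If $\|Z\|$, suitably rescaled, has a limit distribution on $(0,\infty)$, a one-dimensional inequality decides which non-decreasing functions of $\rho$ can be guaranteed asymptotically as the effective radius (theorem 3). In particular, neither the factor $\frac12$ in (a) nor the leading term displayed in (b) can be reduced.

That $C^0(X)$ can be improved was suggested by Stein (1962) and proved by Brown (1966) and Joshi (1967). Explicit recentred balls were shown to increase coverage by Hwang and Casella (1982) for normal errors, and by Hwang and Chen (1986) and Robert and Casella (1990) for other spherically symmetric errors. Smaller sets for normal errors were studied by Casella and Hwang (1983), Tseng and Brown (1997), Efron (2006) and Abeysekera and Kabaila (2017). Casella and Hwang (2012) have surveyed this work, in which shrinkage is towards a point or a subspace. George (1986) treated several targets in the point estimation problem.

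A second line of work sets the radius by estimating the loss of an estimator; see Stein (1981), Li (1989), Beran and Dümbgen (1998), Baraud (2004), Cai and Low (2006) and Bellec and Zhang (2021). These results use normal errors, information about the variance, and structure or smoothness of the estimator. Result (a) uses none of these. Confidence sets from one observation with unknown scale go back to Abbott and Rosenblatt (1963); see also Edelman (1990) and Portnoy (2019). Their size is a multiple of the distance from $X$ to a single guess.

Our main tool is borrowed from convex geometry. It is the triangular transport map of Rosenblatt (1952) and Knothe (1957), combined with the inequality of the arithmetic and geometric means, as in Knothe's proof of the Brunn–Minkowski inequality and Gromov's (1986) proof of the isoperimetric inequality. For normal errors, the leading term in (b) has a Bayesian counterpart: Stam's (1959) inequality bounds the Bayes risk in terms of the entropy of $X$. To our knowledge, what is new is the conversion of these ideas into a coverage statement for every $\theta$, with a bound on the radius at every $x$.

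The three theorems are presented in Sections 2–4. Section 5 discusses their scope, Section 6 gives two examples and Appendix A contains the proofs. All sets and functions are Borel measurable, and no procedure is randomized.

## 2. Constructing the confidence set

A unimodal spherically symmetric density is a mixture of uniform densities on balls. We may therefore introduce a random variable $R>0$ such that, given $R$, the error $Z$ is uniform on $B(0,R)$. For standard normal errors, $R^2\sim\chi^2_{k+2}$. We write $\mathbb P_{\theta,R}$ for probability given $R$.

Factorize $q$, almost everywhere, into positive conditional densities $q_i(x_i\mid x_1,\dots,x_{i-1})$, with distribution functions $Q_i$. Let $H_m$ be the distribution function of the density proportional to $(1-u^2)^{m/2}$ on $(-1,1)$. Define $T=(T_1,\dots,T_k)$ recursively by

$$T_i(x)=\Big\{1-\sum_{j<i}T_j(x)^2\Big\}^{1/2}H_{k-i}^{-1}\{Q_i(x_i\mid x_1,\dots,x_{i-1})\}.\tag{2.1}$$

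This is the Knothe–Rosenblatt map from $q$ to the uniform distribution on $B(0,1)$. In particular $\|T(x)\|<1$.

We shall shrink $X$ in the direction $-T(X)$. The following inequality shows that the error has a predictable component along $T(X)$, whatever the value of $\theta$.

*Proposition 1.* For all $k\ge1$, $\theta\in\mathbb R^k$, $R>0$ and $\gamma>0$,

$$\mathbb P_{\theta,R}\Big\{Z^{\mathrm T}T(X)<\frac{R^2}{\rho(X)}-\gamma R\Big\}\le\{2\pi(k+1)\}^{1/2}(1+\gamma^2)^{-k/2}.$$

For $\eta\in(0,1)$, let $\gamma=\gamma(\eta)$ make the right-hand side equal to $\eta$, so that

$$\gamma^2=\{2\pi(k+1)/\eta^2\}^{1/k}-1.\tag{2.2}$$

For $0\le c_-\le c_+<\infty$ with $c_+>0$, define

$$\Psi(\rho;c_-,c_+)=\max_{c_-\le r\le c_+}r\,(1-r^2/\rho^2)_+^{1/2},$$

with value $0$ at $\rho=0$.

*Theorem 1.* Let $k\ge1$, let $q$ be any positive density and let $\gamma=\gamma(\eta)$. The following statements hold for every $\theta$ and every unimodal $f$.

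(a) With probability at least $1-\eta$,

$$\Big\|X-\frac{1+\gamma}{2}\,\rho(X)\,T(X)-\theta\Big\|\le\frac{(1+\gamma)^{3/2}}{2}\,\rho(X).\tag{2.3}$$

(b) Put $\bar\rho=\max\{\rho(X),c_-\}$, and let $r_*$ be the point of $[c_-,c_+]$ nearest to $\bar\rho/\sqrt2$. The probability that $c_-\le R\le c_+$ and the inequality

$$\Big\|X-\frac{r_*^2}{\bar\rho}\,T(X)-\theta\Big\|^2\le\Psi\{\rho(X);c_-,c_+\}^2+2\gamma c_+^2\tag{2.4}$$

fails is at most $\eta$.

With $\eta=\alpha$, inequality (2.3) defines a confidence ball that needs neither $f$ nor an estimate of scale. For comparison, condition (1.2) shows that $B\{X,\alpha^{-1/k}\rho(X)\}$ is also valid. That is a likelihood ratio construction of the kind used by Wasserman *et al.* (2020). Shrinkage asymptotically halves its radius. For $\alpha=0.05$, the multiplier of $\rho(X)$ on the right of inequality (2.3) is about $0.80$, $0.59$ and $0.53$ when $k$ is $100$, $1000$ and $10000$.

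To see the connection with the Stein estimator, formally set $\rho(x)=\|x\|$, $T(x)=x/\|x\|$ and $\gamma=0$. The ball (2.3) then has the segment from $0$ to $X$ as a diameter, which reflects the near orthogonality of $\theta$ and $Z$. With $c_-=c_+=k^{1/2}$, the ball (2.4) has centre $(1-k/\|X\|^2)_+X$ and squared radius $k(1-k/\|X\|^2)_+$.

## 3. Domination of the usual confidence set

Theorem 1 spends probability $\eta$ on the shrinkage step. To dominate $C^0(X)$ we must recover this probability without ever using a radius above $c$. We assume that $k\ge3$ and that, for some $K\ge k$,

$$\begin{gathered}\omega_kc^kf(0)\le K^k,\qquad \omega_kc^kf(c^2)\ge 1/K,\\ |f(r^2)-f(c^2)|\le Kf(c^2)\,|r-c|/c\quad\text{whenever }|r-c|\le c/K.\end{gathered}\tag{3.1}$$

Such a $K$ exists if $f$ is bounded, and is positive and Lipschitz near $c^2$. The last inequality is a local bound on the relative increasing rate $f'/f$, which also appears in Hwang and Chen (1986) and Samworth (2005).

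The next lemma says that a very small change of centre yields spare coverage wherever a given set of moderate volume may be hit.

*Lemma 1.* Let $k\ge3$, assume condition (3.1) and let $\operatorname{rad}(A)\le Kc$. There is an estimator $\delta$, with $\|\delta(x)-x\|\le c/K$ for all $x$, such that for all $\theta$

$$\mathbb P_\theta\{\|\delta(X)-\theta\|\le c\}>1-\alpha+\min\{K^{-144},\ \mathbb P_\theta(X\in A,\ \|Z\|\le2c)\}.$$

*Theorem 2.* Let $k\ge3$ and let $f$ be unimodal and satisfy condition (3.1). Choose $c_-\in[0,c]$ with $\mathbb P(R<c_-)\le K^{-145}$. For every positive density $q$ there is a confidence ball whose coverage probability exceeds $1-\alpha$ for every $\theta$, and whose radius $v(x)$ satisfies

$$v(x)^2\le\min\Big[c^2,\ \Psi\{\rho(x);c_-,c\}^2+C_0\,c^2\Big\{\frac{\log (K)}{k}\Big\}^{1/2}\Big]\qquad\text{for all }x.\tag{3.2}$$

Here $C_0$ is an absolute constant.

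For normal, double-exponential and multivariate $t$-errors, with $\alpha$ and the degrees of freedom fixed, we may take $K=O(k)$. To check this, let $g$ be the density of $\|Z\|$, so that $\omega_kc^kf(c^2)=c\,g(c)/k\le1$. In each family $c\,g(c)$ is bounded away from zero, $\{f(0)/f(c^2)\}^{1/k}=O(k^{1/2})$, and the derivative of $\log f(r^2)$ is $O(k/c)$ on $[c/2,2c]$.

For normal and double-exponential errors, the inequality $R\ge\|Z\|$ and the lower tail bound for gamma variables allow $c_-/c=1-O[\{\log(k)/k\}^{1/2}]$. Thus

$$v(x)^2/c^2\le\{1-c^2/\rho(x)^2\}_++O[\{\log(k)/k\}^{1/2}].\tag{3.3}$$

For $t$-errors we take $c_-=0$. The leading term of the radius is then

$$\Psi(\rho;0,c)=\begin{cases}\rho/2,&\rho\le c\sqrt2,\\ c\,(1-c^2/\rho^2)^{1/2},&\rho\ge c\sqrt2.\end{cases}\tag{3.4}$$

In all three families, the ratio of the volume to that of $C^0(X)$ is exponentially small in $k$ wherever $\rho(X)/c$ is bounded.

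## 4. The attainable volumes

We now allow confidence sets of any shape and let $k\to\infty$. Suppose that the unimodal errors have been rescaled so that $\|Z\|$ converges in distribution to a law $G$ on $(0,\infty)$. For normal and double-exponential errors, $G$ is the point mass at $1$. For $t$-errors with $N$ degrees of freedom, it is the law of $(N/\chi_N^2)^{1/2}$.

A *gauge* is a function $\rho:\mathbb R^k\to[0,\infty)$ satisfying condition (1.2). A *profile* is a non-decreasing, right continuous function $\psi:[0,\infty)\to[0,\infty)$. Given a gauge in each dimension, we call $\psi$ *attainable* if, for every $\varepsilon>0$ and all large $k$, there is a confidence set $C$ with

$$\operatorname{rad}\{C(x)\}\le\psi\{\rho(x)+\varepsilon\}+\varepsilon\ \text{ for all }x,\qquad \inf_\theta\mathbb P_\theta\{C(X)\ni\theta\}\ge1-\alpha-\varepsilon.\tag{4.1}$$

The basic obstruction is the following inequality, whose proof is in the spirit of Pratt (1961).

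*Lemma 2.* Let $\theta$ be uniform on $B(0,a)$ and independent of the unimodal error $Z$. Let $\rho$ be given by equation (1.1) for any positive density. For every confidence set $C$ and every $\tau>0$,

$$\mathbb P\big[\theta\in C(X),\ \operatorname{rad}\{C(X)\}\,\rho(X)\le\tau a\|Z\|\big]\le\tau^k.$$

We shall apply it with the density $q_0(x)=(2k\omega_k)^{-1}\min(\|x\|^{1-k},\|x\|^{-1-k})$, defined arbitrarily at $0$. Its gauge $\rho_0$ satisfies $\rho_0(x)/\|x\|\to1$ uniformly for $\|x\|$ in compact subsets of $(0,\infty)$.

For a right-angled triangle with legs $a$ and $r$, denote the hypotenu se and the altitude on to it by

$$s(a,r)=(a^2+r^2)^{1/2},\qquad h(a,r)=ar/s(a,r).$$

*Theorem 3.* Suppose that the errors are unimodal and that $\|Z\|$ converges in distribution to a law $G$ on $(0,\infty)$. For a profile $\psi$, the following statements are equivalent.

(a) The profile is attainable for every sequence of gauges.

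(b) It is attainable for the gauge $\|x\|$.

(c) It is attainable for the gauge $\rho_0$.

(d) For every $a>0$,

$$G\big[\,r:\ \psi\{s(a,r)\}\ge h(a,r)\,\big]\ge1-\alpha.\tag{4.2}$$

To first order, therefore, any monotone guarantee that is possible around a single origin is possible for all prior information of the same volume.

*Corollary 1.* In the setting of theorem 3, the following statements hold.

(a) If $G$ is the point mass at $1$, then $\psi$ satisfies condition (4.2) for all $a$ if and only if $\psi(s)\ge(1-s^{-2})^{1/2}$ for all $s>1$.

(b) Suppose that $G$ has a positive density on $(0,\infty)$ and upper $\alpha$-point $c$. If $\psi\le\Psi(\cdot\,;0,c)$ and $\psi$ satisfies condition (4.2) for all $a$, then $\psi(s)=\Psi(s;0,c)$ for all $s\ge c\sqrt2$.

Part (a) shows that the leading term in inequality (3.3) is the best guarantee valid for all $q$. This is so among sets of every shape, whether or not they dominate $C^0(X)$. Taking $s=\sqrt2$ shows that the factor $\frac12$ in inequality (2.3) cannot be lowered, even if the errors are known to be standard normal. For $t$-errors, part (b) shows that the upper branch of expression (3.4) cannot be lowered without raising the profile elsewhere.

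### 4.1. The shape of the confidence set

Samworth (2005) discussed whether spherical errors call for a spherical confidence set. For guarantees of the form (4.1), inequality (3.3) and corollary 1(a) show that balls suffice under normal and double-exponential errors. Under $t$-errors they do not.

*Proposition 2.* Consider multivariate $t$-errors with fixed degrees of freedom, and let $\alpha<\frac12$. Let $b<c$ be the lower and upper $\alpha$-points of $G$. The profile

$$\psi_0(s)=\Psi(s;0,c)\,\mathbb 1_{\{s\ge b\}}$$

is attainable for every sequence of gauges. It is not attainable by balls, with any choice of centres, even for the gauge $\|x\|$.

The reason is that a large $\|X\|$ has two plausible explanations under heavy tails: a large mean or a large error. A ball of small volume cannot accommodate both.

## 5. Comments and generalizations

Forecasts can be combined at little cost. If $q=\sum_jw_jq_j$, where the weights sum to one, then $\rho\le\min_jw_j^{-1/k}\rho_j$. A single confidence ball therefore matches, to first order, the best of the radius bounds from $\exp\{o(k)\}$ forecasts.

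Theorem 1(a) extends to any error density that is at most $M$ times a unimodal spherically symmetric density, on taking $\eta=\alpha/M$. Elliptically symmetric errors with a known shape matrix are covered by a linear transformation.

The results have three limitations. First, although theorems 1 and 2 are non-asymptotic, their radius bounds are useful mainly for large $k$, and the constants in theorem 2 are crude. Secondly, optimality refers to guarantees that hold for all $q$. A particular non-spherical forecast may permit smaller sets. Thirdly, theorem 2 concerns a new ball, and makes no assertion about the coverage of the two balls of Samworth (2005).

## 6. Two examples

In both examples the errors are standard normal and $\alpha$ is fixed.

Suppose first that we have $M$ arbitrary guesses $\theta_1,\dots,\theta_M$. Choose a positive density that is at least $(2M\omega_kc^k)^{-1}$ on $\bigcup_jB(\theta_j,c)$. The ball of theorem 2 dominates $C^0(X)$. Whenever $C^0(X)$ contains one of the guesses, inequality (3.3) gives

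$$v(X)^2/c^2\le1-M^{-2/k}+O[\{\log(k)/k\}^{1/2}].$$

Thus $\exp\{o(k)\}$ guesses cost nothing to first order, and exponentially many still give an exponential saving in volume.

This bound is sharp when $M^{1/k}\to\mu\in(1,\infty)$. Rogers (1963) showed that, for fixed $\mu'>1$, a ball of radius $\mu'$ can be covered by $O(k^{5/2}\mu'^k)$ unit balls. For any $\mu'<\mu$, the guesses can therefore be placed so that the balls $B(\theta_j,c)$ cover $B(0,\mu'c)$. By theorem 3 and corollary 1(a), no set dominating $C^0(X)$ can guarantee a constant below $1-\mu^{-2}$ for every placement.

Suppose secondly that $q(x)=\prod_ig(x_i)$, where $g$ is the convolution of the standard normal density with a distribution $\Pi$ of finite variance. Coverage is guaranteed for every $\theta$. If the co-ordinates of $\theta$ happen to be drawn independently from $\Pi$, the law of large numbers and Stirling's formula give

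$$\rho(X)^2/k\to\mathcal N=(2\pi e)^{-1}\exp\Big(-2\int g\log g\Big)$$

in probability. The limit is the entropy power of $g$, and $v(X)^2/c^2\le1-1/\mathcal N+o_p(1)$.

For instance, let $\Pi$ put mass $0.99$ at zero and $0.01$ at one other point. Then $\mathcal N<1.12$, so the radius is asymptotically at most $0.33c$, however distant that point is. By contrast, the first-order gain from Stein shrinkage towards zero disappears as the point moves away.

## Appendix A

### A.1. Proof of proposition 1

Let $h_i(t_i\mid t_1,\dots,t_{i-1})$ be the conditional densities of the uniform distribution on $B(0,1)$. They are

$$h_i=H'_{k-i}(t_i/l_i)/l_i,\qquad l_i=\Big(1-\sum_{j<i}t_j^2\Big)^{1/2},$$

and their product is $1/\omega_k$. By equation (2.1), $T_i$ depends only on $x_1,\dots,x_i$. It is increasing and locally absolutely continuous in $x_i$, with derivative $D_i=q_i/h_i(T_i\mid T_1,\dots,T_{i-1})$. Hence $\prod_iD_i=\omega_kq=\rho^{-k}$ almost everywhere.

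Put $S(z)=z/R+\gamma T(\theta+z)$. Below, $D_i$ and $\rho$ are evaluated at $\theta+z$. The superadditivity of the geometric mean gives

$$J(z):=\prod_{i=1}^k\frac{\partial S_i}{\partial z_i}=\prod_{i=1}^k\Big(\frac1R+\gamma D_i\Big)\ge R^{-k}\Big(1+\frac{\gamma R}{\rho}\Big)^k\tag{A.1}$$

almost everywhere. The map $S$ is triangular, and $S_i$ is strictly increasing in $z_i$. Substituting $y_i=S_i$ in the order $i=k,\dots,1$ shows that, for every $\varphi\ge0$,

$$\int\varphi\{S(z)\}\,J(z)\,\mathrm dz\le\int\varphi(y)\,\mathrm dy.\tag{A.2}$$

Let $E$ be the set of $z\in B(0,R)$ with $z^{\mathrm T}T(\theta+z)<R^2/\rho-\gamma R$. On $E$,

$$\|S(z)\|^2\le1+2\gamma(R/\rho-\gamma)+\gamma^2,$$

so $1+\gamma^2+\|S(z)\|^2\le2(1+\gamma R/\rho)$. Take $\varphi(y)=\{2/(1+\gamma^2+\|y\|^2)\}^k$. By inequality (A.1), $\varphi(S)J\ge R^{-k}$ almost everywhere on $E$. Inequality (A.2) then gives

$$\frac{\operatorname{Vol}(E)}{R^k}\le(1+\gamma^2)^{-k/2}\int\Big(\frac2{1+\|y\|^2}\Big)^k\mathrm dy=(1+\gamma^2)^{-k/2}(k+1)\,\omega_{k+1}.$$

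The last integral is the area of the unit sphere in $\mathbb R^{k+1}$, written in stereographic co-ordinates. Log-convexity of the gamma function gives $\omega_{k+1}/\omega_k\le\{2\pi/(k+1)\}^{1/2}$. Dividing by $\omega_k$ completes the proof.

### A.2. Proof of theorem 1

Condition on $R$ and apply proposition 1. Outside an event of probability at most $\eta$ we have, for all $t\ge0$ and $\rho'\ge\rho(X)$,

$$\|X-tT(X)-\theta\|^2\le R^2(1-2t/\rho')+2\gamma tR+t^2.\tag{A.3}$$

For part (a), take $\rho'=\rho(X)$ and $t=(1+\gamma)\rho'/2$. The right-hand side is $(1+\gamma)t^2-\gamma(R-t)^2$, which is at most $(1+\gamma)t^2$.

For part (b), take $\rho'=\bar\rho$ and $t=r_*^2/\bar\rho$. Since $r_*\le\bar\rho$, we have $t\le c_+$. The coefficient $1-2r_*^2/\bar\rho^2$ is positive only if $r_*=c_+$, and negative only if $r_*=c_-$. For $R\in[c_-,c_+]$, the right-hand side of inequality (A.3) is therefore at most

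$$r_*^2(1-r_*^2/\bar\rho^2)+2\gamma c_+^2.$$

The first term equals $\Psi\{\rho(X);c_-,c_+\}^2$, both being zero when $\rho(X)\le c_-$.

### A.3. Proof of lemma 1

We move the centre along the gradient of a superharmonic potential, a device familiar from Stein (1981) and George (1986). Rescale so that $c=1$, and enlarge $A$ if necessary so that it has positive volume. Let $\eta=K^{-144}$, and let $w(\theta)$ be the minimum in the statement of the lemma. Define

$$W(y)=\min\big[\eta,\ f(0)\operatorname{Vol}\{A\cap B(y,k^2+2)\}\big],\qquad \phi(y)=(1+\|y\|^2/k^2)^{-1},\qquad m=\frac k2-\frac14,$$

and put $\mu(\mathrm dy)=W(y)\,\mathrm dy/(\omega_kk^k)$. With $\Lambda=64K$, let

$$u_0(x)=\int\phi(x-y)^{m-1}\mu(\mathrm dy),\qquad u_1(x)=\int\phi(x-y)^{m}\mu(\mathrm dy),$$

$$F(x)=\Lambda\int(x-y)\,\phi(x-y)^m\mu(\mathrm dy).$$

*Step 1: bounds on the potentials.* If $\|y-\theta\|\le k^2$, then $W(y)\ge w(\theta)$ and $\phi(\theta-y)^m\ge(1+k^2)^{-k/2}\ge k^{-k}/2$. Consequently

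$$u_1(\theta)\ge w(\theta)/2,\qquad u_1(\theta)>0.\tag{A.4}$$

Fubini's theorem and condition (3.1) give $\int W\le\omega_k(2K^4)^k=\eta\,\omega_kL^k$, where $L=2K^4\eta^{-1/k}$. Also $0\le W\le\eta$ and $\phi(y)^{m-1}\le(k/\|y\|)^{k-5/2}$. Subject to these constraints, the integral of the last kernel is largest when $W=\eta$ on a ball of radius $L$ about the singularity. Thus, since $k\ge3$,

$$u_1\le u_0\le\tfrac25k^{-3/2}\eta L^{5/2}\le K^{10}\eta^{1/6}=K^{-14}.\tag{A.5}$$

Finally, $\log\phi$ has Lipschitz constant $1/k$. Hence $u_1$ lies between $u_1(\theta)/2$ and $2u_1(\theta)$ on $B=B(\theta,1)$.

*Step 2: bounds on $F$.* The derivative of $y\phi(y)^m$ is the symmetric matrix $\phi^m(I-2m\phi\,yy^{\mathrm T}/k^2)$. Since $\phi\|y\|^2/k^2\le1$, its trace is at least $\phi^m/2$ and its Frobenius norm is at most $k\phi^m$. Also $\|y\|\le k\phi^{-1/2}$. Integrating, and using the Cauchy–Schwarz inequality for the last bound, we obtain

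$$\operatorname{tr}(\nabla F)\ge\Lambda u_1/2,\qquad\|\nabla F\|_{\mathrm F}\le\Lambda ku_1,\qquad\|F\|\le\Lambda k(u_0u_1)^{1/2}.$$

By inequality (A.5), the last two quantities are at most $1/K$. Therefore $\Phi(x)=x+F(x)$ is a diffeomorphism of $\mathbb R^k$. Set $\delta=\Phi^{-1}$, so that $\|\delta(x)-x\|\le1/K$. The coverage event is $\{X\in\Phi(B)\}$.

*Step 3: the gain in coverage.* Write $u=u_1(\theta)$. Since $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$, on $B$ we have

$$\det(I+\nabla F)\ge1+\operatorname{tr}(\nabla F)-\|\nabla F\|_{\mathrm F}^2\ge1+\Lambda u_1/4\ge1+\Lambda u/8.$$

Thus $\operatorname{Vol}\{\Phi(B)\}-\omega_k\ge\omega_k\Lambda u/8$.

Let $d=\sup_B\|F\|$, so that $d\le1/K$ and $d^2\le2\Lambda^2k^2K^{-14}u$. Clearly $\Phi(B)\subseteq B(\theta,1+d)$. Also $\Phi(B)\supseteq B(\theta,1-d)$, because for $x$ in the latter ball the map $y\mapsto x-F(y)$ is a contraction of $B$ into itself.

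The symmetric difference of $\Phi(B)$ and $B$ therefore lies in a shell of volume at most $6kd\,\omega_k$. On this shell the density of $X$ differs from $f(1)$ by at most $Kf(1)d$. It follows that

$$\begin{aligned}\mathbb P_\theta\{X\in\Phi(B)\}-(1-\alpha)&\ge\omega_kf(1)\,(\Lambda u/8-6kKd^2)\\&\ge\omega_kf(1)\,\Lambda u\,(1/8-768K^{-9})\ \ge\ 4u.\end{aligned}$$

The last step uses $K\ge3$ and $\omega_kf(1)\ge1/K$. By expression (A.4), $4u>w(\theta)$.

### A.4. Proof of theorem 2

Let $A=\{x:\rho(x)\le Kc\}$, take $\delta$ from lemma 1 and put $B_1=B\{\delta(X),c\}$. Let $B_2$ be the ball defined by inequality (2.4), with

$$\eta=K^{-145},\qquad c_+=c\,(1+1/K)\,\eta^{-1/k}.$$

Report $B_2$ if $X\in A$ and the radius of $B_2$ is less than $c$. Otherwise report $B_1$.

The coverage probability is at least $\mathbb P_\theta(B_1\ni\theta)-\mathbb P_\theta(E)$, where

$$E=\{\theta\in B_1,\ X\in A,\ \theta\notin B_2\}.$$

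On $E$ we have $\|Z\|\le c(1+1/K)$, so $\mathbb P_\theta(E)\le\mathbb P_\theta(X\in A,\|Z\|\le2c)$. Given $R>c_+$, the event $\|Z\|\le c(1+1/K)$ has probability at most $\eta$. Splitting according to whether $R$ is below, inside or above $[c_-,c_+]$, and using theorem 1(b), we also find that $\mathbb P_\theta(E)\le3\eta\le K^{-144}$. By lemma 1, the coverage exceeds $1-\alpha$.

The radius never exceeds $c$, so inequality (3.2) is trivial if $\log(K)>k$. Otherwise, with absolute constants,

$$\gamma^2=O\{\log(K)/k\},\qquad c_+/c=1+O\{\log(K)/k\}.$$

The function $y\mapsto y(1-y/\rho^2)_+$ has slope at most one, so

$$\Psi(\rho;c_-,c_+)^2\le\Psi(\rho;c_-,c)^2+c_+^2-c^2.$$

This proves inequality (3.2) on $A$. Off $A$ it follows from $\Psi(\rho;c_-,c)^2\ge c^2(1-K^{-2})$.

### A.5. Proof of lemma 2

Unimodality implies that $f(\|z\|^2)\le(\omega_k\|z\|^k)^{-1}$. Values of $x$ for which $C(x)$ has zero or infinite volume contribute nothing to the event. At the other points of the event, the joint density of $(\theta,X)$ is at most

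$$\frac1{\omega_k^2a^k\|x-\theta\|^k}\le\frac{\tau^kq(x)}{\operatorname{Vol}\{C(x)\}}.$$

Integrate over $\theta\in C(x)$ and then over $x$.

### A.6. Proof of theorem 3

Statement (a) implies statements (b) and (c).

*Each of (b) and (c) implies (d).* Let $\theta$ be uniform on $B(0,a)$. Then $\|\theta\|\to a$ and $\theta^{\mathrm T}Z\to0$ in probability. Hence $(\|Z\|,\|X\|,\rho_0(X))$ converges in distribution to $(r,s(a,r),s(a,r))$, where $r\sim G$.

Apply lemma 2 with $\rho_0$ and $\tau=1-k^{-1/2}$. If expression (4.1) holds with $\rho=\|\cdot\|$ or $\rho=\rho_0$, then

$$1-\alpha-\varepsilon\le\mathbb P\big[\psi\{\rho(X)+\varepsilon\}+\varepsilon\ge\tau a\|Z\|/\rho_0(X)\big]+o(1).$$

Profiles are upper semicontinuous, so the portmanteau theorem for closed sets gives

$$1-\alpha-\varepsilon\le G\big[r:\psi\{s(a,r)+\varepsilon\}+\varepsilon\ge h(a,r)\big].$$

Letting $\varepsilon\downarrow0$ proves condition (4.2).

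*Statement (d) implies (a).* Since $\|Z\|/R\to1$ in probability, $R$ also converges in distribution to $G$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/8$. Choose $0<r_-<r_+$ with $G\{(r_-,r_+)\}>1-\eta$. Let $\mathcal R$ consist of the $O(k)$ points $2^{i/k}r_-$, $i=0,1,\dots$, that lie in $[r_-,2r_+]$.

Put $a_j=j\eta$ for $0\le j\le J$, where $J$ is fixed and so large that $r-h(a_J,r)\le\eta$ for $r\le2r_+$. Set $a_{J+1}=\infty$ and $h(\infty,r)=r$. Both $s$ and $h$ are $1$-Lipschitz in each argument, so

$$h(a_{j+1},r)\le h(a_j,r)+\eta\qquad(0\le j\le J,\ r\in\mathcal R).\tag{A.6}$$

In steps 1–3, $a\in\{a_1,\dots,a_J\}$ and $r\in\mathcal R$. All $o(1)$-terms are uniform in these variables, in $x$ and in the gauge.

*Step 1: a ball for a given set of observations.* Suppose that $\operatorname{rad}(A)\le s(a,r)$. Choose a positive density that is at least $\{2\omega_ks(a,r)^k\}^{-1}$ on $A$, and apply theorem 1(b) with $c_-=c_+=r$. This gives a ball $D_A(x)$ such that

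$$\operatorname{rad}\{D_A(x)\}\le h(a,r)+o(1)\ \text{ on }A,\qquad \mathbb P_{\theta,r}\{X\in A,\ \theta\notin D_A(X)\}\le\eta\ \text{ for all }\theta.\tag{A.7}$$

*Step 2: passing to the parameter space.* Take $A=\{x:\rho(x)\le s(a,r)\}$ and let $\Theta_{a,r}=\{\theta:\mathbb P_{\theta,r}(X\in A)>2\eta\}$. By expression (A.7),

$$\eta\operatorname{Vol}(\Theta_{a,r})\le\int\mathbb P_{\theta,r}\{X\in A,\ \theta\in D_A(X)\}\,\mathrm d\theta\le\frac1{\omega_kr^k}\int_A\operatorname{Vol}\{D_A(x)\}\,\mathrm dx.$$

Since $s(a,r)h(a,r)/r=a$, we obtain $\operatorname{rad}(\Theta_{a,r})\le a+o(1)$. (This bound is a relative of the inequality of Szarek and Voiculescu (1996) for restricted Minkowski sums.) There are only $O(k)$ values of $r$, so $\Theta_a=\bigcup_{r\in\mathcal R}\Theta_{a,r}$ has effective radius at most some $a'=a+o(1)$.

*Step 3: a set covering the points of $\Theta_a$.* Let

$$H=\big[x:\operatorname{rad}\{\Theta_a\cap B(x,r)\}>a'r/s(a,r)\big].$$

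The integral of $\operatorname{Vol}\{\Theta_a\cap B(x,r)\}$ over $x$ is $\omega_kr^k\operatorname{Vol}(\Theta_a)$. Markov's inequality therefore gives $\operatorname{rad}(H)\le s(a,r)$. Define

$$C_{a,r}(x)=\begin{cases}D_H(x),&x\in H,\\ \Theta_a\cap B(x,r),&x\notin H.\end{cases}$$

Then $\operatorname{rad}\{C_{a,r}(x)\}\le h(a,r)+o(1)$ for all $x$, and $\mathbb P_{\theta,r}\{\theta\notin C_{a,r}(X)\}\le\eta$ for all $\theta\in\Theta_a$. Both properties also hold for $a=\infty$ if we put $\Theta_\infty=\mathbb R^k$ and $C_{\infty,r}(x)=B(x,r)$.

*Step 4: the confidence set.* Let $C(x)$ be the union of those $C_{a_j,r}(x)$, with $1\le j\le J+1$ and $r\in\mathcal R$, for which

$$h(a_j,r)\le\psi\{\rho(x)+\eta\}+2\eta.\tag{A.8}$$

There are $O(k)$ sets, with uniformly bounded effective radii. The volume bound in expression (4.1) therefore holds for large $k$.

Fix $\theta$, and let $j\in\{0,\dots,J\}$ be the least index with $\theta\in\Theta_{a_{j+1}}$. Condition on $R\in(r_-,r_+)$ and choose $r\in\mathcal R$ with $R\le r\le2^{1/k}R$. Then $\mathbb P_{\theta,R}\le2\mathbb P_{\theta,r}$, so $\theta\in C_{a_{j+1},r}(X)$ except with probability $2\eta$. It remains to check that this set is included in $C(X)$. If $j=0$ it always is, because $h(a_1,r)\le\eta$.

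If $j\ge1$, then $\theta\notin\Theta_{a_j}$. Hence $\rho(X)>s(a_j,r)$ except with probability $4\eta$. Let $\mathcal G_j$ be the set in condition (4.2) for $a=a_j$, and suppose that $|R-r_0|<\eta/2$ for some $r_0\in\mathcal G_j$. For large $k$ we have $|r-r_0|\le\eta$. By monotonicity of $\psi$ and inequality (A.6),

$$\psi\{\rho(X)+\eta\}\ge\psi\{s(a_j,r_0)\}\ge h(a_j,r_0)\ge h(a_{j+1},r)-2\eta.$$

This is condition (A.8) for the pair $(a_{j+1},r)$.

The conditions imposed on $R$ define an open set of $G$-measure at least $1-\alpha-\eta$. By the portmanteau theorem, for large $k$ they hold with probability at least $1-\alpha-2\eta$, for each of the finitely many $j$. The coverage is thus at least $1-\alpha-8\eta$, uniformly in $\theta$.

### A.7. Proof of corollary 1

Part (a) is condition (4.2) with $r=1$.

For part (b), fix $a>c$. If $r>c$ and $s=s(a,r)$, then $c^2<r^2<s^2-c^2$, so

$$h(a,r)^2=r^2(s^2-r^2)/s^2>c^2(s^2-c^2)/s^2=\Psi(s;0,c)^2.$$

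The set in condition (4.2) is therefore contained in $(0,c]$. It is relatively closed and has measure at least $G\{(0,c]\}$, so it contains $c$. Hence $\psi\{s(a,c)\}\ge h(a,c)=\Psi\{s(a,c);0,c\}$. This covers all $s>c\sqrt2$, and right continuity covers the end point.

### A.8. Proof of proposition 2

Whenever $\min(a,r)\le c$, we have $h(a,r)\le\Psi\{s(a,r);0,c\}$. For $\psi_0$, the set in condition (4.2) therefore contains $[b,\infty)$ if $a<b$, and contains $(0,c]$ if $a\ge b$. By theorem 3, $\psi_0$ is attainable.

Suppose that balls attain it for the gauge $\|x\|$, and take $\varepsilon<c/2$. The rescaled error satisfies $Z\mid\sigma\sim N_k(0,\sigma^2I/k)$, where $\sigma\sim G$. Let $a_1\in(0,b)$ and $a_2=4c$. For $i=1,2$, consider the prior $\theta_i\sim N_k(0,a_i^2I/k)$.

Let $\lambda_i$ be the density of $s_i=s(a_i,\sigma)$, and let $m_i(s)$ be the conditional probability of non-coverage given $s_i=s$. Then

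$$\int m_i\lambda_i\le\alpha+\varepsilon\qquad(i=1,2).\tag{A.9}$$

Given $s_i=s$, we have $X\sim N_k(0,s^2I/k)$, so $\|X\|\to s$ in probability. Given also $X$, the vector $\theta_i$ is normal with covariance matrix $h_i(s)^2I/k$, where $h_i(s)=a_i(1-a_i^2/s^2)^{1/2}$. A ball of radius $v$ has conditional probability at most $\mathbb P\{\chi_k^2\le kv^2/h_i(s)^2\}$. Thus $m_i(s)\to1$ whenever $\psi_0(s+2\varepsilon)+\varepsilon<h_i(s)$.

As $\varepsilon\downarrow0$, this inequality eventually holds at every point of $E_1=(a_1,b)$ for $i=1$, and at every point of $E_2=(c\sqrt{17},\infty)$ for $i=2$. Moreover $\int_{E_2}\lambda_2=\alpha$, and $\int_{E_1}\lambda_1\to\alpha$ as $a_1\downarrow0$.

The interval $I=[4.05c,4.1c]$ meets neither $E_1$ nor $E_2$. On it, both $\lambda_1$ and $\lambda_2$ exceed a constant $\lambda>0$ that does not depend on $a_1$. For $s\in I$, the conditional law of $X$ is the same under the two priors, so we may couple them with a common $X$. Now $\|\theta_i\|\to a_i$ in probability, and $a_2-a_1>2(c+\varepsilon)$. With probability tending to one, no ball of radius at most $c+\varepsilon$ contains both points. Hence $\liminf_k\{m_1(s)+m_2(s)\}\ge1$ on $I$.

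Add the two inequalities (A.9), apply Fatou's lemma as $k\to\infty$, and then let $\varepsilon\downarrow0$ and $a_1\downarrow0$. We obtain $2\alpha\ge2\alpha+0.05c\lambda$, which is a contradiction.
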